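# Efficient Recovery of Random Sparse Decompositions without Common Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $X=\sum_{r=1}^R u^r(v^r)^T\in\mathbb R^{n_1\times n_2}$ from $m$ noisy Gaussian measurements. The $u^r$ are orthonormal or random unit vectors. The $v^r$ have independent random supports of expected size $s\ge n_2/R$, random signs, and comparable non-zero magnitudes. We give a randomized polynomial-time algorithm that finds all supports exactly and all $R$ terms up to the noise level. The noise must be independent of the measurement operator, but may be as large as the signal. Up to logarithmic factors, it suffices that
$$\frac{Rs}{n_2}\le\min\Big\{R,\frac{n_1^2}{R},\sqrt s\Big\},\qquad m\ge R\Big(s+\frac{Rs}{n_1}+n_1\sqrt s+\sqrt{n_1s}\,n_2^{1/4}\Big).$$
In particular, $R$ may exceed $n_1$. For $R\lesssim n_1$ and $s\ge n_1^2+n_1\sqrt{n_2}$, the bound has the order $Rs$ of the number of parameters. It is always at most of order $R\sqrt s\,(n_1+\sqrt{n_2})$. Below that order, we show that even global minimizers of the multi-penalty functional of Fornasier, Maly and Naumova miss the decomposition, if sufficiently many vector pairs are allowed.

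## 1 Introduction

Many data matrices are superpositions of rank-one terms, each of which involves only a small part of the columns. We consider the problem of finding these terms from compressed observations
$$y=\mathcal A(X)+\eta\in\mathbb R^m,\qquad X=\sum_{r=1}^Ru^r(v^r)^T, \tag{1}$$
where each $v^r$ has about $s$ non-zero entries. Such a matrix has about $R(n_1+s)$ parameters. When the supports differ, this structure can be well hidden. A typical column mixes $k=Rs/n_2$ of the vectors $u^r$, so for large $k$ the matrix is not sparse. For $R\ge n_1$ it need not have low rank either.

[Fornasier et al.(2017)] proposed to treat different supports by minimizing
$$J^{R'}_{\alpha,\beta}=\Big\|y-\mathcal A\Big(\sum_{r=1}^{R'}u^r(v^r)^T\Big)\Big\|_2^2+\alpha\sum_{r=1}^{R'}\|u^r\|_2^2+\beta\sum_{r=1}^{R'}\|v^r\|_1 \tag{2}$$
with an alternating scheme called ATLAS. Their error bound concerns global minimizers, and they leave the initialization open. We address the underlying question of whether an efficient method can find the decomposition from close to $R(n_1+s)$ measurements.

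**Related work** Combining the usual convex penalties essentially exploits only one structure at a time [Oymak et al.(2015)]. Sparse Power Factorization [Lee et al.(2018)] exploits both, but assumes a common support, and its tractable initialization needs dominant entries. Nested measurements [Bahmani and Romberg(2016)] and the local theory of [Kümmerle and Maly(2023)] also rely on a small joint support. In our regime the supports cover a constant fraction of all indices, so these approaches do not improve on the low-rank bound $R(n_1+n_2)$. Different supports are covered by [Fornasier et al.(2021)] and [Maly(2023)], again without a provable initialization.

If $X$ is observed directly, (1) is dictionary learning. [Arora et al.(2015)] use about $Rk$ columns when $k\lesssim\sqrt{n_1}$ and $R\lesssim n_1$, up to logarithms. Larger $k$ is reached by [Sun et al.(2017)] for $R=n_1$, by the sum-of-squares methods of [Barak et al.(2015)] and [Ma et al.(2016)], and by the spectral method of [Novikov and White(2023)].

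We borrow several ideas from this literature. The span of the matrices $u^r(u^r)^T$ is obtained from fourth-order statistics in [De Lathauwer et al.(2007)], and [Hopkins et al.(2019)] robustly extract most components from that span. Contracting fourth moments with data columns is due to [Arora et al.(2015)] and [Novikov and White(2023)]. Thresholding followed by averaging appears in [Arora et al.(2014)].

**Contribution** We give a complete polynomial-time method for (1) when $\mathcal A$ is Gaussian and the $v^r$ follow the random model of Section 2. Its new step projects data columns onto the fourth-order subspace before contracting them with a second, independent estimate. This reduces the sampling error enough to isolate every component, even when $R$ is close to $n_1^2/k$.

To our knowledge, this is the first efficient guarantee that reaches the number of parameters, up to logarithms, with unstructured measurements and supports that cover most columns. As a by-product, random overcomplete dictionaries can be learned to any accuracy from about $Rk$ columns whenever $1\le k\le\min\{R,n_1^2/R\}$, up to logarithms.

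The method ends with a constrained alternating minimization. We make no claim about the ATLAS iteration itself. The exponent in the running time is large and has not been optimized.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 proves them.

## 2 Algorithm

Let $U=[u^1,\dots,u^R]$ be a fixed matrix with unit columns, and put
$$\theta=s/n_2,\qquad k=R\theta,\qquad n=n_1+n_2+R,\qquad L=\log n.$$
Fix a constant $\kappa\ge1$. We assume the following throughout.

- The entries $v^r_j$ are independent and symmetric, with a law that may depend on $r$ but not on $j$. Each is non-zero with probability $\theta$, and in that case $1\le|v^r_j|\le\kappa$.
- $\mathcal A(Z)_i=m^{-1/2}\langle A_i,Z\rangle_F$, where the $A_i$ are independent standard Gaussian matrices.
- $\mathcal A$ is independent of the $v^r$ and of $\eta$, and $\|\eta\|_2\le\|X\|_F$.

The functional (2) itself suggests fourth moments. Take $R'=1$ and a directly observed matrix $Y$. Optimizing over scalings shows that a multiple of $uv^T$ improves on zero exactly when
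$$\langle Y,uv^T\rangle_F^4>4\alpha\beta^2\|u\|_2^4\|v\|_1^2\|v\|_2^2 .$$
By Hölder's inequality, this forces $\|Y^Tu\|_4^4>4\alpha\beta^2\|u\|_2^4$. Our initialization searches for directions with a large fourth moment by linear algebra.

Let $\mathcal H$ be either the space of symmetric $n_1\times n_1$ matrices or its traceless subspace; Definition 3.1 determines which. Write $Z^\circ$ for the orthogonal projection of $Z$ onto $\mathcal H$, and $H\otimes H$ for the operator $\Gamma\mapsto\langle H,\Gamma\rangle_FH$. The algorithm knows $R,s,\kappa$ and $\mathcal H$. With a constant $p=p(\kappa)$, it uses
$$\varepsilon=L^{-p},\qquad\sigma^2=\frac{Rs}{\varepsilon m},\qquad t=\Big\lceil\frac{16\kappa^6L}{\log(1/\theta)}\Big\rceil,\qquad\rho=\sqrt{\varepsilon/k}.$$

**Step 0 (back-projection).** Draw a standard Gaussian matrix $G'$ and set
$$Y=\mathcal A^*(y)+(\sigma^2-\|y\|_2^2/m)_+^{1/2}\,G'.$$
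Split the columns $z_1,\dots,z_{n_2}$ of $Y$ into two halves.

**Step 1 (left components).** Treat each half separately. Arrange its columns in disjoint pairs, and divide the pairs into three groups $I_1,I_2,I_3$ of equal size, ignoring at most five columns. For the $i$-th pair $(z,z')$, let
$$H_i=(zz^T-z'z'^T)^\circ,\qquad\tilde H_i=(zz'^T+z'z^T)^\circ .$$
Define operators on $\mathcal H$ by
$$\mathcal L_a=\frac1{2\theta|I_a|}\sum_{i\in I_a}\big(H_i\otimes H_i-\tilde H_i\otimes\tilde H_i\big),\qquad a=1,2.$$
Let $\Pi$ project onto the $R$ leading eigenvectors of $\mathcal L_1$, and set $M_i=\mathcal L_2\Pi H_i$ for $i\in I_3$.

Repeat the following $\lceil n\theta^{-2t}\rceil$ times. Draw a uniformly random $t$-element subset of $I_3$, sum the corresponding $M_i$, and compute a unit eigenvector $x$ for the largest eigenvalue. Accept $x$ if $\|\Pi(xx^T)^\circ\|_F^2\ge1-\sqrt\varepsilon$.

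Finally, keep a maximal family of accepted vectors whose pairwise inner products are at most $1/2$ in modulus.

**Step 2 (supports).** Match the order and signs of the two families by their inner products. For each $r$ and $j$, let $x$ be the $r$-th vector from the half not containing $z_j$. Set $\zeta_{rj}=\operatorname{sign}\langle x,z_j\rangle$ if $|\langle x,z_j\rangle|>1/2$, and $\zeta_{rj}=0$ otherwise. Let $\Omega$ be the support of $(\zeta_{rj})$, and let $\bar u^r$ be the normalization of $\sum_j\zeta_{rj}z_j$.

**Step 3 (alternating minimization).** Define the convex set
$$\mathcal D=\big\{[d^1,\dots,d^R]:\ \langle d^r,\bar u^r\rangle=1,\ \|d^r-\bar u^r\|_2\le\rho\ \text{ for all }r\big\}.$$
Starting from $D_0=[\bar u^1,\dots,\bar u^R]$, iterate
$$K_\ell\in\arg\min_{\operatorname{supp}K\subset\Omega}\|y-\mathcal A(D_\ell K)\|_2,\qquad D_{\ell+1}\in\arg\min_{D\in\mathcal D}\|y-\mathcal A(DK_\ell)\|_2. \tag{3}$$
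The output consists of the columns $u^r_\ell$ of $D_\ell$ and the rows $(v^r_\ell)^T$ of $K_\ell$.

For $k\ge1$ we have $\theta^{-2t}\le n^{32\kappa^6+2}$. Hence Steps 0–2 take polynomially many operations and eigendecompositions. Each sweep of (3) solves two convex quadratic problems of polynomial size. We work in exact arithmetic.

## 3 Main Results

We first specify the left components that we allow. The norm $\|\cdot\|$ is the operator norm, and $U_T$ consists of the columns of $U$ indexed by $T$.

**Definition 3.1 (Admissible left components)** *We call $U$ admissible if*

1. *$\|U_T^TU_T-I\|\le\varepsilon$ whenever $|T|\le\varepsilon^3n_1$;*
2. *the Gram matrix of $a_r=(u^r(u^r)^T)^\circ$, $r\in[R]$, is within $\varepsilon$ of the identity in operator norm.*

Below, $p$ and then $C$ are sufficiently large constants depending only on $\kappa$.

**Lemma 3.2** *Orthonormal vectors are admissible, with $\mathcal H$ the space of all symmetric matrices. If $R\le L^{-C}n_1^2$, independent uniform unit vectors are admissible with probability at least $1-1/L$, with $\mathcal H$ the traceless subspace.*

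The main result needs no initial guess.

**Theorem 3.3** *In the model of Section 2, let $U$ be admissible and assume*
$$1\le k\le L^{-C}\min\{R,\ n_1^2/R,\ \sqrt s\}, \tag{4}$$
$$m\ge L^CR\Big(s+\frac{Rs}{n_1}+n_1\sqrt s+\sqrt{n_1s}\,n_2^{1/4}\Big). \tag{5}$$
*With probability at least $1-n^{-10}$, the following holds after reordering the pairs $(u^r,v^r)$ and changing their signs. We have $\zeta_{rj}=\operatorname{sign}v^r_j$ for all $r,j$. Moreover, for all $\ell\ge0$,*
$$\|D_\ell K_\ell-X\|_F+\Big(\sum_{r=1}^R\|u^r_\ell(v^r_\ell)^T-u^r(v^r)^T\|_F^2\Big)^{1/2}\le C\big(\|\eta\|_2+2^{-\ell}\|X\|_F\big). \tag{6}$$

Without noise, the iterates therefore converge linearly to the true decomposition. For $R\lesssim n_1$ and $s\ge n_1^2+n_1\sqrt{n_2}$, condition (5) asks for $Rs$ measurements up to logarithms. We do not claim that the additional terms are necessary outside this range.

For matrices of low rank, a preliminary projection reduces the dependence on $n_1$.

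**Theorem 3.4** *In the model of Section 2, let the $u^r$ be orthonormal and assume (4). With the projection described in Section 4.5, Theorem 3.3 holds with (5) replaced by*
$$m\ge L^CR\big(s+kn_1+\sqrt{n_1n_2}+R\sqrt s+\sqrt{Rs}\,n_2^{1/4}\big).$$

For example, let $n_1=n_2^{0.6}$, $R=n_2^{0.3}$ and $s=n_2^{0.8}$. Up to logarithms, $m\approx Rs=n_2^{1.1}$ suffices, while low rank alone requires $n_2^{1.3}$.

To compare with the multi-penalty functional, put
$$m_*=R\sqrt s\,(n_1+\sqrt{n_2}).$$

**Proposition 3.5** *In the model of Section 2, let $U$ be admissible, assume (4), and let $\eta=0$. There is $c=c(\kappa)>0$ with the following property. Suppose that*

- *$m\le cR\sqrt{sn_2}$ and $R'\ge R$, or*
- *$m\le c\,m_*$ and $R'\ge R\sqrt s$.*

*Then, with probability at least $1-n^{-10}-e^{-cm}$, for all $\alpha,\beta>0$, every global minimizer of $J^{R'}_{\alpha,\beta}$ has fewer than $R/2$ terms within Frobenius distance $\sqrt s/4$ of a true term $u^r(v^r)^T$.*

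Under (4), the right side of (5) is at most $4L^Cm_*$. Indeed, $s+Rs/n_1=\sqrt{sn_2}\,(\sqrt\theta+\sqrt{kR}/n_1)$ and $\sqrt{n_1}\,n_2^{1/4}\le n_1+\sqrt{n_2}$. Up to logarithms, the algorithm thus needs no more measurements than global minimization of (2) with an unrestricted number of pairs. In the example above, it needs polynomially fewer even than minimization with $R'=R$.

**Corollary 3.6 (Dictionary learning)** *Let $U$ be admissible and the $v^r$ as in Section 2. If $1\le k\le L^{-C}\min\{R,n_1^2/R\}$ and $n_2\ge L^{2C}Rk$, then with probability at least $1-n^{-10}$ all terms $u^r(v^r)^T$ can be computed from $X$ to accuracy $2^{-\ell}$ in time polynomial in $n$ and $\ell$.*

The assumptions here are a restatement of (4), so the corollary follows by simulating the measurements.

## 4 Proofs

### 4.1 Conventions and tools

The symbols $\lesssim$ and $\asymp$ hide constants depending on $\kappa$. The symbol $\tilde O$ also hides a power of $L$ whose exponent is independent of $p$ and $C$. Hence, for large $p$, each quantity $\tilde O(\varepsilon^a)$ below is at most $\varepsilon^{a/2}/10$.

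An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{O(1)}e^{-cL^2}$. This property survives polynomially many intersections. By (4), $n$ is as large as we wish once $C$ is large.

We use the following standard results.

- **Matrix Bernstein inequality** [Tropp(2012)]. Let $F_i$ be independent matrices of dimension $n^{O(1)}$ with $\|F_i\|\le a$. Suppose that $\sum\mathbb EF_iF_i^T$ and $\sum\mathbb EF_i^TF_i$ have norm at most $\nu$. Then w.o.p. $\|\sum(F_i-\mathbb EF_i)\|=\tilde O(\sqrt\nu+a)$. For positive semidefinite summands, this gives $\|\sum F_i\|=\tilde O(\|\sum\mathbb EF_i\|+a)$.
- **Hanson–Wright inequality** [Rudelson and Vershynin(2013)]. If the entries of $\xi$ are independent random signs or standard Gaussians, then w.o.p. $\xi^TB\xi-\operatorname{tr}B=\tilde O(\|B\|_F)$.
- **Gaussian embeddings** [Vershynin(2012)]. On a fixed subspace of dimension $d$, w.o.p. $|\langle\mathcal A(Z),\mathcal A(Z')\rangle-\langle Z,Z'\rangle_F|\le\varepsilon\|Z\|_F\|Z'\|_F$, provided $m$ exceeds a large constant times $\varepsilon^{-2}(d+L^2)$. For fixed $Z$, the bound $\|\mathcal A(Z)\|_2\le2\|Z\|_F$ fails with probability at most $e^{-m/2}$.

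We also use bounds that hold only w.o.p. inside expectations and in Bernstein's inequality. This is justified by truncation. All fixed moments of the normalized variables are at most $n^{O(1)}$, so the discarded events contribute at most $n^{O(1)}e^{-cL^2}$.

Put
$$h=\lfloor\varepsilon^3n_1\rfloor,\qquad\chi=\varepsilon^{-3}(1+R/n_1),\qquad b=k+n_1\sigma^2,\qquad\vartheta=\theta+\sigma^4 .$$
Splitting $U$ into blocks of $h$ columns gives $\|U\|^2\lesssim\chi$. With $\delta=L^{-C}/\varepsilon$, condition (5) gives
$$(1+R/n_1)\sigma^2\le\delta,\qquad n_1\sigma^2\le\delta\sqrt s,\qquad n_1\sigma^4\le\delta^2s/\sqrt{n_2}.$$
Together with (4), and for $C$ large in terms of $p$, these imply
$$\theta\chi^2\le\varepsilon^2,\quad\chi\sigma^2\le\varepsilon^2,\quad R\vartheta\le b,\quad Rb\le\varepsilon^2h^2,\quad n_2b^2\vartheta\le\varepsilon^2s^2. \tag{7}$$
For the last inequality, expand the product and use $n_2k^2\sigma^4=s(kR/n_1^2)(n_1\sigma^2)^2$. It follows that $b^2\le\varepsilon^2s$, $k\lesssim\varepsilon^2h$ and $b\lesssim\varepsilon^2n_1$.

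Write $X=UW$, where $W$ has rows $(v^r)^T$ and columns $w_j$. Let $S_j=\operatorname{supp}w_j$. W.o.p. all $|S_j|=\tilde O(k)\le h$, and every $v^r$ has between $0.9s$ and $2s$ non-zero entries. In particular, $\|X\|_F^2\asymp Rs$.

### 4.2 Reduction to independent columns

**Lemma 4.1** *Consider an event determined by $W$, $Y$ and the random choices in Step 1. Suppose it holds w.o.p. when $Y$ is replaced by $X+\sigma G$, with $G$ standard Gaussian and independent of $W$. Then it holds w.o.p.*

*Proof.* Let $\bar X=X/\|X\|_F$, and condition on $W$, $\eta$ and $\mathcal A(X)$. W.o.p. we have $\|y\|_2^2/m\le\sigma^2/2$ and
$$\mu:=\langle y,\mathcal A(\bar X)\rangle-\|X\|_F=\|X\|_F\big(\|\mathcal A(\bar X)\|_2^2-1\big)+\langle\eta,\mathcal A(\bar X)\rangle=\tilde O\big(\sqrt{Rs/m}\big).$$
Hence $|\mu|\le\sigma$.

The parts of the $A_i$ orthogonal to $\bar X$ are independent of the conditioning. The part of $Y$ orthogonal to $\bar X$ is therefore white Gaussian noise of variance exactly $\sigma^2$. The remaining coordinate is independent of it and has law $N(\|X\|_F+\mu,\sigma_1^2)$, where $\sigma^2/2\le\sigma_1^2\le\sigma^2$.

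The density of this conditional law with respect to the law of $X+\sigma G$ has second moment
$$\frac{\sigma^2}{\sigma_1\sqrt{2\sigma^2-\sigma_1^2}}\exp\Big(\frac{\mu^2}{2\sigma^2-\sigma_1^2}\Big)\le2e.$$
By the Cauchy–Schwarz and Jensen inequalities, a failure probability $q$ becomes at most $\sqrt{2eq}$, apart from the exceptional event above. ∎

For Steps 1 and 2 we may thus assume that the columns are independent copies of $z=Uw+\sigma g$, with $g$ standard Gaussian. For fixed $x$ and $r$, w.o.p.
$$\|z\|_2^2=\tilde O(b),\qquad\langle x,z\rangle=\tilde O(\|x\|_2),\qquad\langle u^r,z\rangle=w_r+\tilde O(\varepsilon). \tag{8}$$
The last two estimates follow from Bernstein's inequality, because $\theta\chi+\sigma^2\lesssim\varepsilon^2$ and $|\langle u^r,u^q\rangle|\le\varepsilon$ for $q\ne r$.

### 4.3 Finding the left components

Let $\Sigma=\mathbb Ezz^T$, so that $\|\Sigma\|^2\lesssim(\theta\chi+\sigma^2)^2\lesssim\vartheta$. Define
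$$\lambda_r=\frac{\mathbb Ew_r^4-3(\mathbb Ew_r^2)^2}{\theta}\in[\tfrac12,\kappa^4],\qquad\mathcal L=\sum_r\lambda_r\,a_r\otimes a_r.$$
For $\Gamma\in\mathcal H$, independence of the coordinates of $w$ and $g$ gives
$$\mathbb E\langle\Gamma,\tilde H\rangle_F^2=4\operatorname{tr}(\Gamma\Sigma\Gamma\Sigma),\qquad\mathbb E\langle\Gamma,H\rangle_F^2=4\operatorname{tr}(\Gamma\Sigma\Gamma\Sigma)+2\theta\langle\Gamma,\mathcal L\Gamma\rangle_F. \tag{9}$$
Thus $\mathbb E\mathcal L_a=\mathcal L$, and both expressions in (9) are $\lesssim\vartheta\|\Gamma\|_F^2$.

For fixed $\Gamma\in\mathcal H$ we also have, w.o.p.,
$$|\langle\Gamma,H\rangle_F|+|\langle\Gamma,\tilde H\rangle_F|=\tilde O(\|\Gamma\|_F). \tag{10}$$
To see this, condition on the magnitudes of the entries of $w$ and $w'$. Then $z$ is the image of a vector of signs and Gaussians under $[U\operatorname{diag}|w|,\sigma I]$, which has norm $O(1)$ w.o.p. The same holds for $z'$.

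By the Hanson–Wright inequality, both quantities in (10) are within $\tilde O(\|\Gamma\|_F)$ of their conditional means. These means are $\sum_r(w_r^2-w_r'^2)\langle\Gamma,a_r\rangle_F$ and zero. The first is a sum of independent centered terms, and $\sum_r\langle\Gamma,a_r\rangle_F^2\le2\|\Gamma\|_F^2$. Bernstein's inequality proves (10).

**Lemma 4.2** *W.o.p., $\|\mathcal L_1-\mathcal L\|=\tilde O(\varepsilon)$. For fixed $\Gamma\in\mathcal H$, w.o.p. the $n_1\times n_1$ matrix $(\mathcal L_2-\mathcal L)\Gamma$ has operator norm $\tilde O(\varepsilon\|\Gamma\|_F/\sqrt b)$.*

*Proof.* The terms involving $H$ and $\tilde H$ are treated in the same way. By (8) and (9), $H\otimes H$ has norm $\tilde O(b^2)$, and its expected square has norm $\tilde O(b^2\vartheta)$. Since $\theta|I_a|\asymp s$, Bernstein's inequality and (7) bound the first error by
$$\tilde O\big(\sqrt{n_2b^2\vartheta}+b^2\big)/s=\tilde O(\varepsilon).$$

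For the second claim, let $\|\Gamma\|_F=1$. By (8) and (10), the summand $\langle\Gamma,H\rangle_FH$ has norm $\tilde O(b)$. For each unit vector $x$, (8) gives $\|Hx\|_2^2=\tilde O(b)$ w.o.p. Hence $\mathbb E\langle\Gamma,H\rangle_F^2\|Hx\|_2^2=\tilde O(b\vartheta)$. The error is therefore $\tilde O(\sqrt{n_2b\vartheta}+b)/s=\tilde O(\varepsilon/\sqrt b)$. ∎

The operator $\mathcal L$ has rank $R$, and its non-zero eigenvalues are at least $1/3$. The Davis–Kahan theorem and admissibility give
$$\Big\|\Pi-\sum_ra_r\otimes a_r\Big\|=\tilde O(\varepsilon),\qquad\max_r\|\Pi a_r-a_r\|_F=\tilde O(\varepsilon). \tag{11}$$
We now condition on the columns in $I_1$ and assume (11).

Call a pair in $I_3$ *good* if $\|\Pi H\|_F^2\le L^2b$. This is where the projection matters: $\|H\|_F^2$ itself can be of order $b^2$, which is too large for Lemma 4.2.

**Lemma 4.3** *W.o.p., every good pair $i\in I_3$, with coefficient vectors $w,w'$, satisfies*
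$$\Big\|M_i-c_iI-\sum_q\lambda_q(w_q^2-w_q'^2)\,u^q(u^q)^T\Big\|=\tilde O(\varepsilon)$$
*for some scalar $c_i$.*

*Proof.* The matrix $\Pi H_i$ is independent of $\mathcal L_2$. By Lemma 4.2, we may replace $M_i$ by $\mathcal L\Pi H_i$. Each $a_q$ differs from $u^q(u^q)^T$ by a multiple of $I$. It therefore suffices to bound $\sum_q\lambda_q\xi_qu^q(u^q)^T$, where
$$\xi_q=\langle a_q,\Pi H_i\rangle_F-(w_q^2-w_q'^2).$$

By (8) and $b/n_1\lesssim\varepsilon^2$, we have $\langle a_q,H_i\rangle_F=w_q^2-w_q'^2+\tilde O(\varepsilon)$. By (10) and (11), $\langle\Pi a_q-a_q,H_i\rangle_F=\tilde O(\varepsilon)$. Thus $\|\xi\|_\infty=\tilde O(\varepsilon)$.

Admissibility also gives $\|\xi\|_2\lesssim\|\Pi H_i\|_F+\tilde O(\sqrt k)=\tilde O(\sqrt b)$. Hence $\|\xi\|_1=\tilde O(\sqrt{Rb})$.

Sort the $|\xi_q|$ in decreasing order and split them into blocks of size $h$. The largest entry of each block after the first is at most the average of the preceding block. Admissibility and (7) yield
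$$\Big\|\sum_q\lambda_q\xi_qu^q(u^q)^T\Big\|\lesssim\|\xi\|_\infty+\|\xi\|_1/h=\tilde O(\varepsilon).\qquad∎$$

**Lemma 4.4** *W.o.p., Step 1 returns exactly $R$ vectors, one within $O(\varepsilon^{1/4})$ of $\pm u^r$ for each $r$.*

*Proof.* Fix $r$. Call a pair an *$r$-pair* if $w_r\neq0$ and $w'_r=0$. W.o.p. the number $N_r$ of $r$-pairs in $I_3$ is at least $\theta|I_3|/2\gtrsim s$. Given their positions, these pairs are independent and identically distributed.

For an $r$-pair, write $z=z_0+w_ru^r$. Then
$$H=H_0+w_r\big(u^rz_0^T+z_0(u^r)^T\big)^\circ+w_r^2a_r,$$
where $H_0$ comes from the model with the $r$-th term removed. Summing (9) over an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|\Pi H_0\|_F^2\lesssim R\vartheta\le b$. The other two terms have expected squared norm $O(b)$. By Markov's inequality, an $r$-pair fails to be good with probability $O(L^{-2})\le1/(4t)$.

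Call a set of $t$ $r$-pairs *successful* if all are good and every $q\ne r$ lies in at most $t/(4\kappa^6)$ of the $2t$ supports. The second requirement fails with probability at most
$$R\,4^t\theta^{t/(4\kappa^6)}\le R\,\theta^{t/(8\kappa^6)}\le1/n.$$
Each such set is therefore successful with probability at least $1/2$.

The fraction of successful sets is a U-statistic of order $t$ with a kernel in $[0,1]$. By [Hoeffding(1963)], it falls more than $1/4$ below its mean with probability at most $\exp(-\lfloor N_r/t\rfloor/8)$. So w.o.p. this fraction is at least $1/4$.

A random $t$-subset of $I_3$ consists of $r$-pairs with probability at least $(\theta/4)^t\ge\theta^{2t}$. Hence w.o.p. one of the trials draws a successful set.

By Lemma 4.3, the sum formed in that trial is
$$cI+\mu_ru^r(u^r)^T+B+\tilde O(\varepsilon),\qquad B=\sum_{q\ne r}\mu_qu^q(u^q)^T,$$
with $\mu_r\ge t/2$ and $|\mu_q|\le t/4$. Only $\tilde O(k)<h$ of the $\mu_q$ are non-zero. Thus $\|B\|\le(1+\varepsilon)t/4$ and $\|Bu^r\|_2\lesssim\varepsilon t$. By the Davis–Kahan theorem, the leading eigenvector is within $\tilde O(\varepsilon)$ of $\pm u^r$.

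It remains to examine the test. By (11) and $\sqrt R/n_1\le\varepsilon$, every unit vector $x$ satisfies
$$\|\Pi(xx^T)^\circ\|_F^2=\sum_q\langle u^q,x\rangle^4+\tilde O(\varepsilon).$$
The eigenvector just found is therefore accepted.

Conversely, the $h$ largest numbers $\langle u^q,x\rangle^2$ sum to at most $1+\varepsilon$, and each remaining one is at most $2/h$. Hence
$$\sum_q\langle u^q,x\rangle^4\le(1+\varepsilon)\max_q\langle u^q,x\rangle^2+4R/h^2.$$
Since $R/h^2\le\varepsilon^2$, every accepted vector is within $O(\varepsilon^{1/4})$ of some $\pm u^q$. The $u^q$ are pairwise almost orthogonal, so the final selection keeps exactly one vector for each. ∎

### 4.4 Proof of Theorem 3.3

**Supports.** Let $x$ be the approximation of $u^r$ from one half, with its sign aligned. It is independent of each column $z_j$ in the other half. Applying (8) to $u^r$ and to $x-u^r$ gives
$$\langle x,z_j\rangle=v^r_j+\tilde O(\varepsilon^{1/4}).$$
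So w.o.p. all $\zeta_{rj}$ are correct.

Next, consider
$$\sum_j\operatorname{sign}(v^r_j)\,z_j=\|v^r\|_1u^r+\sum_j\operatorname{sign}(v^r_j)\,(z_j-v^r_ju^r).$$
Given $v^r$, the last sum has at most $2s$ independent centered terms of norm $\tilde O(\sqrt b)$. Since $\|v^r\|_1\ge0.9s$ and $kb\le\varepsilon^2s$, w.o.p.
$$\|\bar u^r-u^r\|_2=\tilde O\big(\sqrt{b/s}\big)\le\rho/2. \tag{12}$$
By Lemma 4.1, these conclusions hold for the actual matrix $Y$.

**Uniform estimates.** Step 3 reuses $\mathcal A$, so we need estimates that are uniform over its iterates. Let $E$ range over the matrices supported in $\operatorname{supp}W$, and $\Delta=[\Delta^1,\dots,\Delta^R]$ over $\mathbb R^{n_1\times R}$. W.o.p. the following four statements hold.

(a) $\|UE\|_F\asymp\|E\|_F$ and $\|\Delta W\|_F\asymp\sqrt s\,\|\Delta\|_F$.

The first estimate follows from admissibility. For the second, $sI\preceq\mathbb EWW^T\preceq\kappa^2sI$, and Bernstein's inequality bounds the deviation by $\tilde O(\sqrt{sk})$.

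(b) If $\Delta^r\perp u^r$ for all $r$, then $|\langle\Delta W,UE\rangle_F|\le\tilde O(\varepsilon)\sqrt s\,\|\Delta\|_F\|E\|_F$.

On this subspace, consider the independent quadratic forms $\Delta\mapsto\|U_{S_j}^T\Delta w_j\|_2^2$. Each has norm $\tilde O(k)$ and expectation
$$\theta\sum_{q\ne r}\mathbb Ew_r^2\,\langle u^q,\Delta^r\rangle^2\lesssim\theta^2\chi\|\Delta\|_F^2.$$
Their sum therefore has norm $\tilde O(s\theta\chi+k)=\tilde O(\varepsilon^2s)$. The Cauchy–Schwarz inequality gives (b).

(c) $\mathcal A$ preserves inner products up to relative error $\varepsilon$ on the linear space $\{UE+\Delta W\}$.

This space is independent of $\mathcal A$ and has dimension at most $R(2s+n_1)$.

(d) $\|\Delta E\|_F+\|\mathcal A(\Delta E)\|_2\le\tilde O(\sqrt k)\,\max_r\|\Delta^r\|_2\,\|E\|_F$.

For the first term, use that each column of $E$ has $\tilde O(k)$ non-zero entries. For the second, take $1/4$-nets of the unit balls of the two norms on the right. There are at most $9^{R(n_1+2s)}$ pairs of net points, so w.o.p. all satisfy $\|\mathcal A(\Delta E)\|_2\le2\|\Delta E\|_F$. By bilinearity, the supremum over the balls is at most twice the maximum over the nets.

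**Contraction.** Let $U_*$ have columns $u^r/\langle u^r,\bar u^r\rangle$, and let $W_*$ have rows $\langle u^r,\bar u^r\rangle(v^r)^T$. Then $X=U_*W_*$, and $U_*\in\mathcal D$ by (12).

For $D\in\mathcal D$ and $\Delta=D-U_*$, we have $\|\Delta^r\|_2\le2\rho$ and $\Delta^r\perp\bar u^r$. In particular, $|\langle\Delta^r,u^r\rangle|\le\rho\|\Delta^r\|_2$. Split $\Delta^r$ into its parts parallel and orthogonal to $u^r$, and recall that $\rho\sqrt k=\sqrt\varepsilon$. Then (a)–(d) give, with $\gamma=\tilde O(\sqrt\varepsilon)$,
$$\begin{gathered}\|\mathcal A(\Delta E)\|_2\le\gamma\|E\|_F,\qquad\|\mathcal A(DE)\|_2\asymp\|E\|_F,\qquad\|\mathcal A(\Delta W_*)\|_2\asymp\sqrt s\,\|\Delta\|_F,\\ |\langle\mathcal A(\Delta W_*),\mathcal A(DE)\rangle|\le\gamma\sqrt s\,\|\Delta\|_F\|E\|_F.\end{gathered} \tag{13}$$

Set $\Delta_\ell=D_\ell-U_*$ and $E_\ell=K_\ell-W_*$. The residual of the first problem in (3) is $\mathcal A(D_\ell E_\ell+\Delta_\ell W_*)-\eta$, and it is orthogonal to $\mathcal A(D_\ell E_\ell)$. By (13),
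$$\|E_\ell\|_F\lesssim\gamma\sqrt s\,\|\Delta_\ell\|_F+\|\eta\|_2. \tag{14}$$

Since $U_*$ is feasible in the second problem, the triangle inequality gives
$$\|\mathcal A(\Delta_{\ell+1}K_\ell)\|_2\le2\|\mathcal A(U_*E_\ell)-\eta\|_2.$$
Insert $K_\ell=W_*+E_\ell$ and use (13) to obtain $\sqrt s\,\|\Delta_{\ell+1}\|_F\lesssim\|E_\ell\|_F+\|\eta\|_2$. Because $\gamma$ is small, (14) now implies
$$\sqrt s\,\|\Delta_{\ell+1}\|_F\le\tfrac12\sqrt s\,\|\Delta_\ell\|_F+O(\|\eta\|_2).$$

Initially, $\sqrt s\,\|\Delta_0\|_F\le\sqrt{Rs}\lesssim\|X\|_F$. By (a), (d) and $\|v^r\|_2^2\lesssim s$, both terms on the left of (6) are $\lesssim\|E_\ell\|_F+\sqrt s\,\|\Delta_\ell\|_F$. This proves the theorem. ∎

### 4.5 Proof of Theorem 3.4

Split each half of the columns once more. From the first part, compute an orthonormal basis $Q\in\mathbb R^{n_1\times R}$ of the leading eigenspace of the sample covariance. Run Step 1 on the vectors $2Q^Tz_j$ from the second part, and map its output back by $Q$.

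The covariance $\Sigma$ equals $\sigma^2I$ on the orthogonal complement of the range of $U$, and is at least $(\sigma^2+\theta)I$ on that range. By Bernstein's inequality, the sample covariance has error
$$\tilde O\Big(\sqrt{b(\theta+\sigma^2)/n_2}+b/n_2\Big).$$
Here $b(\theta+\sigma^2)\lesssim\theta k+\theta n_1\sigma^2+n_1\sigma^4$. By (4) and $m\ge L^CR(n_1+\sqrt{n_1n_2})$, the error is at most $\varepsilon^2\theta$. Hence $\|(I-QQ^T)U\|\lesssim\varepsilon^2$.

After normalizing its columns, $Q^TU$ has Gram matrix $I+B$ with $\|B\|\lesssim\varepsilon^4$. The entrywise square of this matrix is within $2\|B\|+\|B\|^2$ of $I$, so the normalized matrix is admissible. The vectors $2Q^Tz_j$ thus follow the model of Section 4.2 in dimension $R$, with $2\kappa$ and $2\sigma$ in place of $\kappa$ and $\sigma$.

The assumed bound on $m$ gives (7) in this dimension, so Lemma 4.4 applies. In the original dimension, Section 4.4 uses only (4), the first two inequalities of (7), $kb\le\varepsilon^2s$, and $m\ge L^CR(n_1+s)$. All of these hold. ∎

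### 4.6 Proof of Proposition 3.5

For a decomposition with terms $\tilde u^i(\tilde v^i)^T$, let
$$\Phi=\sum_i\big(\|\tilde u^i\|_2\|\tilde v^i\|_1\big)^{2/3}.$$
The minimum of the penalty in (2) over rescalings of the pairs is $3(\alpha\beta^2/4)^{1/3}\Phi$, as observed in [Fornasier et al.(2021)]. Hence $\Phi$ at a global minimizer is no larger than at any decomposition with at most $R'$ terms that fits $y$ exactly.

Fix $m'=\min\{2m,n_1n_2\}$ matrix positions. With the stated probability, some $X'$ supported there satisfies $\mathcal A(X')=y$ and $\|X'\|_F\lesssim\sqrt{Rs}$. If $m'=n_1n_2$, take $X'=X$. Otherwise, use that the corresponding $m\times2m$ submatrix of $\mathcal A$ has smallest singular value at least $1/5$ with probability $1-e^{-cm}$.

Under either hypothesis, one of the following two cases applies.

*Case $m\le2cR\sqrt{sn_2}$.* Choose the positions within $q=\lceil m'/n_2\rceil\le R$ rows, and decompose $X'$ by rows. Since $n_2\le Rs$, we have $qm\lesssim cR^2s$. By Hölder's inequality,
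$$\Phi\le q^{1/3}\Big(\sum_{i,j}|X'_{ij}|\Big)^{2/3}\lesssim(qmRs)^{1/3}\lesssim c^{1/3}Rs^{2/3}.$$

*Case $m\le2cRn_1\sqrt s$ and $R'\ge R\sqrt s$.* Choose the positions within $q=\lceil m'/n_1\rceil\lesssim cR\sqrt s$ columns, and decompose by columns. Then
$$\Phi\le q^{2/3}\|X'\|_F^{2/3}\lesssim c^{2/3}Rs^{2/3}.$$

Now suppose $\tilde u\tilde v^T$ is within $\sqrt s/4$ of $u^r(v^r)^T$. Summing its column norms over $T=\operatorname{supp}v^r$ gives
$$\|\tilde u\|_2\|\tilde v\|_1\ge|T|-\sqrt{|T|s}/4\ge s/2.$$
Each such term contributes at least $(s/2)^{2/3}$ to $\Phi$. For small $c$, a minimizer has fewer than $R/2$ of them. ∎

### 4.7 Proof of Lemma 3.2

In the orthonormal case, both Gram matrices are exactly the identity.

For uniform unit vectors, the first condition holds with probability $1-2e^{-c\varepsilon^2n_1}$ once $n_1$ exceeds a large constant times $\varepsilon^{-2}hL$ [Vershynin(2012), Theorem 5.65]. Our choice of $h$ satisfies this.

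The $a_r$ are independent and have squared norm $1-1/n_1$. Their second-moment operator is a multiple of the identity, because the orthogonal group acts irreducibly on traceless symmetric matrices. For $R\le\dim\mathcal H$ independent unit vectors $e_r$ with this property, [Vershynin(2012), Theorem 5.62] bounds the expected distance of the Gram matrix from $I$ by a constant times
$$\Big(\log R\cdot\mathbb E\max_r\sum_{q\ne r}\langle e_r,e_q\rangle^2\Big)^{1/2}.$$
W.o.p., $\langle a_r,a_q\rangle_F=\langle u^r,u^q\rangle^2-1/n_1=\tilde O(1/n_1)$ for all $q\ne r$. The expected distance is thus $\tilde O(\sqrt R/n_1)$, and Markov's inequality completes the proof. ∎
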